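# Limits of Dissipativity Learning in Reproducing Kernel Hilbert Space: A Linearization Principle for Networks

Claude

*Autonomous unpublished manuscript*

Dissipativity learning in a reproducing kernel Hilbert space (RKHS) replaces the matrices of quadratic storage functions and supply rates by Hilbert–Schmidt operators. This work asks whether the operators can certify an interconnected system that the matrices cannot. Near an equilibrium, and apart from a boundary case, they cannot. A block-diagonal linear matrix inequality (LMI) assigns a number $\nu$ to the linearized network. If $\nu<1$, a quadratic certificate of stability and $\mathcal L_2$-gain exists. If $\nu>1$, no certificate exists, even with degenerate or discontinuous storage functions and arbitrary supply rates. The conclusion extends to controller synthesis with any pattern of access to subsystem states. It covers all differentiable feedback for nonlinear plants, and nonsmooth feedback as well for linear plants. The proof destabilizes finitely many copies of the network by permuting their states. It also shows that the scaling upper bound of the structured singular value is exact for permutation matrices, and it gives a lower bound on the error of learned certificates.

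## 1. Introduction

Dissipativity [3] allows a large system to be certified one unit at a time. Each unit is given a storage function and a supply rate. When the supply rates balance across the interconnection, the total storage certifies stability and performance [4]. Dissipativity learning [5] estimates these functions from data, usually as quadratic forms. Ye and Tang [1], [2] proposed quadratic forms in kernel features instead, which represent a much larger class of functions.

It is natural to ask whether the larger class certifies more networks, and there are reasons to expect so. A non-quadratic supply rate can express additional properties even of a linear unit, such as its $\ell^4$-gain. A storage function such as $x_1^4+x_2^6$ has no useful Hessian, so Taylor expansion does not reduce it to a quadratic one. Moreover, nonlinear feedback can outperform linear feedback under decentralized information [6].

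Earlier results restrict the dynamics or assume a quadratic storage from the outset. Separable Lyapunov functions have been constructed for monotone systems [7], [8], and conditions for separable control Lyapunov functions are studied in [9]. Jokić and Nakić [10] derive quadratic supply rates for acyclic linear networks from an additive quadratic Lyapunov function. The block-diagonal LMI is a standard sufficient condition in decentralized design [11], [12]. Linear controllers are optimal in centralized $\mathcal H_\infty$ control [13] and in static quadratic minimax team problems [14]. For $\ell^p$ norms, a relative of our result is the change-of-density theorem of Johnson and Jones [15].

In this work we show that the block-diagonal LMI is also necessary, up to its boundary, among all storage functions and supply rates. To our knowledge, this has not been published even for a smooth autonomous system with a sum-separable Lyapunov function. For linear plants, the storage and the feedback may both be nonlinear.

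Several ingredients have classical origins. Spherical averaging goes back to Marcinkiewicz and Zygmund [16]. Scaling bounds are known to be exact for matrix-valued or time-varying perturbations [17], [18], [19], but such perturbations do not preserve a non-quadratic storage. We therefore replace them by permutations, through a finite analogue of Gaussian second quantization [20].

Section 2 defines the certificates, and Section 3 treats quadratic certificates and linear networks. Section 4 proves the main theorem. Section 5 bounds the learning error from below, Section 6 gives examples, and Section 7 concludes.

*Notations.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\operatorname{spr}$ for the spectral radius. For matrices, $\langle X,Y\rangle=\operatorname{tr}(X^{\sf T}Y)$, with norm $\|\cdot\|_F$, and $Y_i$ is the $i$-th block row of $Y$. The all-ones vector is $\mathbf 1$. A map of vectors acts on a matrix column by column. Every doubly stochastic matrix is a convex combination of permutation matrices (Birkhoff's theorem), and hence has norm at most one.

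## 2. Dissipative Networks

Consider $N$ units
$$x_i^+=f_i(x_i,u_i),\qquad y_i=h_i(x_i,u_i),\qquad x_i\in\mathbb R^{n_i},\tag{1}$$
with port variables $z_i=(y_i,u_i)$. They are coupled through a constant matrix $H$ and finitely many controllers:
$$\begin{bmatrix}u\\ e\end{bmatrix}=H\begin{bmatrix}y\\ v\\ d\end{bmatrix},\qquad v_j=k_j\big((x_i)_{i\in\mathcal I_j}\big).\tag{2}$$
Here $d$ is a disturbance, $e$ is a performance output, and the sets $\mathcal I_j\subset\{1,\dots,N\}$ form the information pattern. After padding $H$ with zeros, $d$ and $e$ have the same dimension $n_0$. The case $n_0=0$ concerns stability alone. The input $v$ may be absent, and a fixed dynamic controller may be counted as a unit.

**Assumption 1.** The maps $f_i,h_i$ are $C^1$ and vanish at the origin. The matrix $I-H_{uy}\,\partial_uh(0)$ is invertible, where $H_{uy}$ is the block of $H$ from $y$ to $u$. If a controller reads $x_i$, then $x_i$ is part of $y_i$. Finally, $k(0)=0$ and $k$ is continuous at the origin.

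**Definition 1.** A *certificate* at level $\alpha>0$ consists of real functions $V_i,s_i$ with the following properties near the origin. There are class-$\mathcal K$ functions with $\beta_1(|x_i|)\le V_i(x_i)\le\beta_2(|x_i|)$, and
$$V_i(f_i(x_i,u_i))-V_i(x_i)\le s_i(h_i(x_i,u_i),u_i)\quad\text{for all small }(x_i,u_i),\tag{3}$$
$$\sum_i s_i(y_i,u_i)\le\alpha|d|^2-|e|^2\quad\text{for all small }(y,d),\tag{4}$$
where $u,e$ in (4) are given by (2). The certificate has a *margin* if $V_i=O(|x_i|^2)$ and, for some $\rho>0$, the inequalities still hold after adding $\rho|x_i|^2$ and $\rho|d|^2$ to their respective left sides.

A certificate gives Lyapunov stability and a small-signal $\mathcal L_2$-gain of at most $\sqrt\alpha$. Any certificate on a larger region around the equilibrium restricts to one of this kind.

Following [1], a *kernel certificate* has the form
$$V_i(x_i)=\langle\psi_i(x_i),P_i\psi_i(x_i)\rangle,\qquad s_i(z_i)=\langle\phi_i(z_i),\Pi_i\phi_i(z_i)\rangle,\tag{5}$$
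with canonical features $\psi_i,\phi_i$ and Hilbert–Schmidt operators $P_i\succeq0$ and $\Pi_i$.

**Assumption 2.** The feature maps are locally Lipschitz. Each RKHS contains the components of a map $\omega$ with $\omega(\zeta)=\zeta+o(|\zeta|)$.

The Gaussian kernel satisfies this assumption. Under it, the bound $V_i=O(|x_i|^2)$ is automatic, because $V_i(0)=0$ forces $P_i^{1/2}\psi_i(0)=0$.

We treat the performance channel as one more state block. Set
$$x_0=\sqrt\alpha\,d,\qquad x_0^+=e,\qquad V_0(x_0)=|x_0|^2,$$
and let $x=(x_0,\dots,x_N)\in\mathbb R^n$. By the implicit function theorem, the network defines a $C^1$ map
$$x^+=F(x,v)=Ax+Bv+o(|x|+|v|),\qquad Bv=\sum_jB_jv_j.$$
Write $F_k(x)=F(x,k(x))$ and $V=\sum_{i=0}^NV_i$. Adding (3) and (4) gives
$$V(F_k(x))\le V(x)\quad\text{near }0.\tag{6}$$
With a margin, $V(F_k(x))\le V(x)-c|x|^2$ for some $c>0$. Hence there are $C$ and $\sigma\in(0,1)$ with
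$$c|x|^2\le V(x)\le C|x|^2,\qquad V(F_k(x))\le\sigma^2V(x)\quad\text{near }0.\tag{7}$$

## 3. Dissipativity certificates: quadratic case

### 3.1 The block-diagonal LMI

Let $\mathcal G$ be the space of gain matrices whose block $(j,i)$ vanishes unless $i\in\mathcal I_j$.

**Definition 2.** The number $\nu=\nu(\alpha)$ is the infimum of all $\lambda>0$ for which
$$\begin{bmatrix}\lambda Q&AQ+BL\\ (AQ+BL)^{\sf T}&\lambda Q\end{bmatrix}\succ0\tag{8}$$
has a solution with $L\in\mathcal G$ and symmetric $Q=\operatorname{diag}(qI_{n_0},Q_1,\dots,Q_N)$.

With $K=LQ^{-1}\in\mathcal G$, inequality (8) says that $Q\succ0$ and $\|Q^{-1/2}(A+BK)Q^{1/2}\|<\lambda$. It is therefore feasible exactly when $\lambda>\nu$. The sufficiency statement below is standard in substance; compare [10].

**Proposition 1.** Under Assumption 1, if $\nu<1$, some linear feedback $K\in\mathcal G$ has a quadratic certificate with a margin. Under Assumption 2 it also has a finite-rank kernel certificate with a margin.

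*Proof.* Solve (8) with $\lambda=q=1$, and put $K=LQ^{-1}$ and $V_i=x_i^{\sf T}Q_i^{-1}x_i$. Let $\bar f_i,\bar h_i$ be the linearizations, and define
$$\delta_i=V_i(\bar f_i(x_i,u_i))-V_i(x_i)+\rho|x_i|^2-c\,|y_i-\bar h_i(x_i,u_i)|^2.$$
Regard $x_1,\dots,x_N,y,d$ as independent variables, with $v$ read from $y$ and with $u,e$ given by (2).

The subspace $y=\bar h(x,u)$ is parameterized by the states and $d$. By (8), the form $\sum_i\delta_i+|e|^2-\alpha|d|^2$ is negative definite on it for small $\rho>0$. By Finsler's lemma, the form is negative definite everywhere for large $c$. Taking $y=0$ and $d=0$ shows that each $\delta_i$ is strictly concave in $x_i$. Thus
$$s_i(z_i)=\max_{x_i}\delta_i+\rho'|z_i|^2$$
is a quadratic form. For small $\rho'>0$, the linearized inequalities (3) and (4) hold with positive definite quadratic slack.

Restoring $f_i,h_i$ adds only terms of order $o(|\cdot|^2)$, which the slack absorbs. The same is true after composing $V_i,s_i$ with the maps of Assumption 2, and the composed functions have the form (5) with finite rank. ∎

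### 3.2 Linear networks with fixed controllers

For a linear network, each unknown function in (3) and (4) occurs once with each sign. This property alone makes quadratic forms sufficient.

Consider finitely many inequalities, indexed by $j$,
$$q_j(\zeta)+\sum_{l:\,j_l^+=j}w_l(L_l^+\zeta)-\sum_{l:\,j_l^-=j}w_l(L_l^-\zeta)>0,\qquad \zeta\in\mathbb R^{m_j},\ 0<|\zeta|\le r.\tag{9}$$
The quadratic forms $q_j$, matrices $L_l^\pm$ and indices $j_l^\pm$ are given, and the finitely many functions $w_l$ are unknown.

**Theorem 1.** If (9) has a solution in locally bounded Borel functions with $w_l(0)=0$, then it has a solution in quadratic forms.

*Proof.* Identify quadratic forms with symmetric matrices. If there is no quadratic solution, separation from the product of the positive definite cones gives $X_j\succeq0$, not all zero, with
$$\sum_j\langle q_j,X_j\rangle\le0,\qquad L_l^+X_{j_l^+}(L_l^+)^{\sf T}=L_l^-X_{j_l^-}(L_l^-)^{\sf T}\quad\text{for all }l.$$
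After a common scaling, write $X_j=G_jG_j^{\sf T}$ with $G_j\in\mathbb R^{m_j\times m}$ and $\|G_j\|\le r$.

Let $\xi$ be uniform on the unit sphere of $\mathbb R^m$. The law of $G\xi$ depends only on $GG^{\sf T}$, since this product determines $G$ up to an orthogonal factor on the right. Substitute $\zeta=G_j\xi$ in (9), take expectations, and add. The two occurrences of each $w_l$ cancel, leaving $m^{-1}\sum_j\langle q_j,X_j\rangle\le0$. However, every left side is nonnegative, and it is almost surely positive when $G_j\ne0$. This is a contradiction. ∎

**Remark 1.** The form (9) includes supply rates attached to individual links. It also includes the linear dynamic multipliers of [1], after appending the filter states and giving (4) its own storage function. In the terminology of [1], the proof finds a sampling law under which the dual dissipativity parameters $\Delta$ average to zero for every kernel at once.

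## 4. Dissipativity certificates in RKHS

Nonlinear dynamics or nonlinear feedback destroy the cancellation in Theorem 1. The error need not be small relative to a flat or irregular storage function. Our main result shows that the LMI remains necessary nevertheless.

**Assumption 3.** All $f_i,h_i$ are linear, or the feedback $k$ is differentiable at the origin. The second alternative includes networks without the input $v$.

**Theorem 2.** Let Assumptions 1 and 3 hold. If the network has a certificate at level $\alpha$, then $\nu(\alpha)\le1$. If the certificate has a margin, then $\nu(\alpha)<1$.

The theorem applies in particular to (5), for every choice of kernels. Its proof occupies the next three subsections and uses the certificate only through (6), (7) and the bounds on $V_i$.

### 4.1 Contractions as doubly stochastic matrices

We use the fact that, for $m\ge2$ and $\eta>0$, the unit sphere of $\mathbb R^m$ has a finite Borel partition into cells of equal measure and diameter at most $\eta$ [21].

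**Proposition 2.** For $m\ge2$ and $0<\tau<1$, there are $M$ and a matrix $\Xi\in\mathbb R^{m\times M}$ of rank $m$ with the following properties.

1. For every $C\in\mathbb R^{m\times m}$ with $\|C\|\le1$, there is a doubly stochastic $D$ with $\tau C\Xi=\Xi D$.
2. If $R,R'$ have $m$ columns and $\|R\|_F\le\|R'\|_F$, then $\tau\|R\Xi\|_F\le\|R'\Xi\|_F$.

*Proof.* Take such a partition $\Omega_1,\dots,\Omega_M$ with $\eta=(1-\tau)/(4m)$, and let $\mu$ be the uniform probability measure. Let the columns $\xi_a$ of $\Xi$ be the centroids of the cells. Then $\Xi\mathbf1=0$, $|\xi_a|\le1$, and every point of $\Omega_a$ is within $\eta$ of $\xi_a$. The matrix $\Sigma=\Xi\Xi^{\sf T}/M$ satisfies $\|\Sigma-I/m\|\le2\eta$. Thus $\Xi$ has rank $m$ and $\|\Sigma^{-1}\|\le2m$.

Every contraction is a convex combination of orthogonal matrices, so in part 1 we may assume that $C$ is orthogonal. The matrix
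$$D^0_{ab}=M\mu(\Omega_a\cap C\Omega_b)$$
is doubly stochastic, and $D^0_{ab}>0$ implies $|\xi_a-C\xi_b|\le2\eta$. Hence $J=C\Xi-\Xi D^0$ has columns of norm at most $2\eta$, and $J\mathbf1=0$. Set
$$D=\tau D^0+\frac1M\Big[(1-\tau)\mathbf1\mathbf1^{\sf T}+\tau\,\Xi^{\sf T}\Sigma^{-1}J\Big].$$
Its row and column sums equal one. The entries in the bracket are at least $1-\tau-4m\eta=0$. Finally, $\Xi D=\tau\Xi D^0+\tau J=\tau C\Xi$.

For part 2, apply part 1 to $C=ab^{\sf T}$ with unit vectors $a,b$. Multiplication by $a^{\sf T}$ gives $\tau|\Xi^{\sf T}b|\le|\Xi^{\sf T}a|$. The smallest singular value of $\Xi$ is therefore at least $\tau$ times the largest, which proves the claim. ∎

### 4.2 Growth under every decentralized feedback

A matrix $Y\in\mathbb R^{n\times M}$ holds the states of $M$ copies of the network.

**Definition 3.** A *shuffle* $g$ permutes the columns of each block $Y_1,\dots,Y_N$, using a separate permutation for each block, and applies a linear Frobenius isometry to $Y_0$.

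Shuffles form a compact group of linear isometries of $\mathbb R^{n\times M}$.

**Proposition 3.** Let $0<\theta<\nu$. There are $M$ and a continuous positively homogeneous function $\chi$ on $\mathbb R^{n\times M}$, positive at some point, with the following property. For every feedback $k$ of the form (2) and every $Y$, some shuffle $g$ satisfies
$$\chi\big(A(gY)+Bk(gY)\big)\ge\theta\,\chi(Y).\tag{10}$$

*Proof.* **Step 1: duality.** For $\lambda=\nu$, the matrices in (8) form a linear space that misses the positive definite cone. Some nonzero positive semidefinite matrix is therefore orthogonal to this space. Factor it as
$$\begin{bmatrix}Z\\-S\end{bmatrix}\begin{bmatrix}Z\\-S\end{bmatrix}^{\sf T},\qquad Z,S\in\mathbb R^{n\times m},\quad m=2n,$$
and put $T=A^{\sf T}Z$. For all admissible $Q,L$,
$$\nu\operatorname{tr}(Z^{\sf T}QZ+S^{\sf T}QS)=2\operatorname{tr}(T^{\sf T}QS)+2\operatorname{tr}(Z^{\sf T}BLS).$$
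Varying $L$ and $Q$ gives
$$B_j^{\sf T}ZS_i^{\sf T}=0\quad(i\in\mathcal I_j),\tag{11}$$
$$\nu(Z_iZ_i^{\sf T}+S_iS_i^{\sf T})=T_iS_i^{\sf T}+S_iT_i^{\sf T}\quad(i\ge1).\tag{12}$$
For $i=0$, the two sides of (12) have equal traces. In particular $Z\neq0$, since $Z=0$ would force $S=0$.

Let $E_i$ be the orthogonal projector of $\mathbb R^m$ onto the row space of $S_i$, and let $W_i=T_iE_i$. Since $W_iS_i^{\sf T}=T_iS_i^{\sf T}$, equation (12) yields
$$W_iW_i^{\sf T}-\nu^2Z_iZ_i^{\sf T}=(W_i-\nu S_i)(W_i-\nu S_i)^{\sf T}\succeq0\quad(i\ge1),$$
and the corresponding trace identity for $i=0$. By Douglas' factorization lemma,
$$\nu Z_i=W_iC_i\ \text{ with }\|C_i\|\le1\quad(i\ge1),\qquad \nu\|Z_0\|_F\le\|W_0\|_F.\tag{13}$$
Hence some $W_i$ is nonzero.

**Step 2: the function $\chi$.** Take $\Xi$ from Proposition 2 with $\tau=\sqrt{\theta/\nu}$. Define $\chi(Y)=\sum_{i=0}^N\chi_i(Y_i)$, where
$$\chi_0(Y_0)=\|W_0\Xi\|_F\|Y_0\|_F,\qquad\chi_i(Y_i)=\max_\pi\,\langle W_i\Xi,Y_i\pi\rangle\quad(i\ge1),$$
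and $\pi$ ranges over permutation matrices. These are discrete versions of the maximal correlation functionals of optimal transport. Since $\Xi$ has rank $m$, we have $\chi(W\Xi)>0$.

Let $O\in\mathbb R^{m\times m}$ be orthogonal. We claim that
$$\nu\tau\,\langle ZO\Xi,X\rangle\le\chi(X)\quad\text{for all }X\in\mathbb R^{n\times M}.\tag{14}$$
For $i\ge1$, equation (13) and Proposition 2(1) give $\nu\tau Z_iO\Xi=W_i\Xi D$ with $D$ doubly stochastic. Birkhoff's theorem then gives $\langle W_i\Xi D,X_i\rangle\le\chi_i(X_i)$. For $i=0$, use Cauchy–Schwarz and Proposition 2(2) with $R=\nu Z_0O$ and $R'=W_0$. Adding the blocks proves (14).

**Step 3: the shuffle.** Fix $Y$. For each $O$, define a shuffled state $Y'=Y'(O)$ as follows.

- For $i\ge1$, let $Y_i'=Y_i\pi$, where $\pi$ maximizes $\langle W_iO\Xi,Y_i\pi\rangle$. Break ties by a fixed ordering.
- Let $Y_0'$ be the nonnegative multiple of $W_0O\Xi$ with norm $\|Y_0\|_F$. If $W_0=0$, let $Y_0'=Y_0$.

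Each $Y_i'$ is a bounded Borel function of $E_iO$ alone. Moreover,
$$\langle W_iO\Xi,Y_i'\rangle\ge\tau\chi_i(Y_i).\tag{15}$$
For $i=0$ this follows from Proposition 2(2) with $R=W_0$ and $R'=W_0O$. For $i\ge1$, write $\tau O^{\sf T}\Xi=\Xi D$. Then, for every $\pi$, Birkhoff's theorem gives
$$\tau\langle W_i\Xi,Y_i\pi\rangle=\langle W_iO\Xi,Y_i\pi D^{\sf T}\rangle\le\langle W_iO\Xi,Y_i'\rangle.$$

**Step 4: averaging out the feedback.** Let $O$ be Haar distributed on the orthogonal group. If $E$ is an orthogonal projector, $RE=0$, and $\Psi$ is a bounded Borel function, then
$$\mathbb E\,\langle RO\Xi,\Psi(EO)\rangle=0.\tag{16}$$
Indeed, replacing $O$ by $(2E-I)O$ preserves the measure, fixes $EO$, and changes the sign of $RO$.

First apply (16) with $R=T_i-W_i$ and $E=E_i$. This gives $\mathbb E\langle T_iO\Xi,Y_i'\rangle=\mathbb E\langle W_iO\Xi,Y_i'\rangle$.

Next take $R=B_j^{\sf T}Z$, and let $E$ project onto the sum of the row spaces of $S_i$ for $i\in\mathcal I_j$. By (11), $RE=0$. The matrix $k_j(Y')$ depends only on $EO$, through finitely many possible permutations. It is thus bounded and Borel, whatever $k_j$ is. Hence $\mathbb E\langle B_j^{\sf T}ZO\Xi,k_j(Y')\rangle=0$.

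Put $X=AY'+Bk(Y')$. Combining these identities with (14) and (15) gives
$$\mathbb E\,\chi(X)\ge\nu\tau\,\mathbb E\langle ZO\Xi,X\rangle=\nu\tau\sum_i\mathbb E\langle W_iO\Xi,Y_i'\rangle\ge\nu\tau^2\chi(Y)=\theta\chi(Y).$$
Some $O$ attains at least the mean, which proves (10). ∎

### 4.3 Proof of Theorem 2

We may assume $\nu>0$. Fix $0<\theta<\nu$, and take $M,\chi$ from Proposition 3. Consider the trajectories
$$Y^{t+1}=F_k(g_tY^t)\tag{17}$$
under arbitrary shuffles $g_t$.

Let $\mathcal V(Y)$ be the sum of $V$ over the columns of $Y$. This function is invariant under shuffles, and near the origin it lies between two class-$\mathcal K$ functions of $\|Y\|_F$. By (6), it does not increase along (17) near the origin. Since $F_k$ is continuous at zero, the origin of (17) is Lyapunov stable, uniformly over shuffle sequences. With a margin, (7) gives
$$\|Y^t\|_F\le C'\sigma^t\|Y^0\|_F\tag{18}$$
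for all small $Y^0$ and all shuffle sequences. It suffices to prove $\theta\le1$ in general, and $\theta\le\sigma$ under (18).

**Linear units.** Here $F_k(x)=Ax+Bk(x)$. Choose an arbitrarily small $Y^0$ with $\chi(Y^0)>0$. Repeated use of (10) gives a trajectory with $\chi(Y^t)\ge\theta^t\chi(Y^0)$. Since $\chi(Y)=O(\|Y\|_F)$, stability forces $\theta\le1$, and (18) forces $\theta\le\sigma$.

**Differentiable feedback.** The derivative $K$ of $k$ at zero belongs to $\mathcal G$. Consider the compact set of linear maps
$$\mathcal M=\{Y\mapsto(A+BK)(gY):\ g\text{ a shuffle}\},$$
and let $\mathcal M^t$ be the set of its products of length $t$. Proposition 3, applied to the linear feedback $K$, gives
$$\lim_{t\to\infty}\ \sup_{\Lambda\in\mathcal M^t}\|\Lambda\|^{1/t}\ge\theta.\tag{19}$$
Differentiating (18) at zero gives $\|\Lambda\|\le C'\sigma^t$ on $\mathcal M^t$. This proves $\theta\le\sigma$ when there is a margin.

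Now suppose $\theta>1$. The Berger–Wang theorem [22] states that, for a bounded set of matrices, the limit in (19) equals
$$\limsup_{t\to\infty}\ \sup_{\Lambda\in\mathcal M^t}\operatorname{spr}(\Lambda)^{1/t}.$$
Thus some finite product $\Lambda$ has $\operatorname{spr}(\Lambda)>1$. The corresponding composition of the maps (17) satisfies $\Phi(Y)=\Lambda Y+o(\|Y\|_F)$.

Decompose $Y=Y_{\rm u}+Y_{\rm s}$ along the spectral subspaces of $\Lambda$ for moduli greater than one and at most one. Choose norms $|\cdot|_*$ and numbers $a>b>1$ with
$$|\Lambda Y_{\rm u}|_*\ge a|Y_{\rm u}|_*,\qquad|\Lambda Y_{\rm s}|_*\le b|Y_{\rm s}|_*.$$
For all sufficiently small $Y$ in the cone $|Y_{\rm s}|_*\le|Y_{\rm u}|_*$,
$$|\Phi(Y)_{\rm u}|_*\ge\tfrac{a+b}2|Y_{\rm u}|_*\ge|\Phi(Y)_{\rm s}|_*.\tag{20}$$
Every small nonzero point of the cone therefore grows geometrically until it leaves a fixed neighborhood. This contradicts stability. ∎

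### 4.4 Consequences

The first consequence identifies the best certifiable gain. Let $\alpha_*=\inf\{\alpha:\nu(\alpha)<1\}$, which can be computed by semidefinite programming.

**Corollary 1.** Under Assumptions 1–3, the infimal level over all feedbacks and all certificates with a margin is $\alpha_*$. This value is the same for quadratic, kernel and arbitrary certificates. If $v$ is absent and $\alpha_*<\infty$, the margin requirement can be dropped.

*Proof.* The first two statements follow from Proposition 1 and Theorem 2.

Suppose that $v$ is absent, and let $G$ be the Jacobian of the map from $(d,x_1,\dots,x_N)$ to $(e,x_1^+,\dots,x_N^+)$. Then $\nu(\alpha)$ is the infimum of $\lambda$ such that
$$G^{\sf T}\operatorname{diag}(I,P)\,G\preceq\lambda^2\operatorname{diag}(\alpha I,P)$$
for some block-diagonal $P\succ0$. The weighted geometric mean $\#_t$ preserves block-diagonal form, is monotone, and satisfies $G^{\sf T}(X\#_tX')G\preceq(G^{\sf T}XG)\#_t(G^{\sf T}X'G)$ [23]. Therefore
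$$\nu(\alpha^{1-t}\bar\alpha^{\,t})\le\nu(\alpha)^{1-t}\nu(\bar\alpha)^t,\qquad0<t<1.$$
If level $\alpha$ is certified, then $\nu(\alpha)\le1$. Choosing $\nu(\bar\alpha)<1$ and letting $t\to0$ gives $\alpha\ge\alpha_*$. ∎

The second consequence sharpens the matrix lifting theorem of [17] for repeated scalar blocks: permutation matrices suffice.

**Corollary 2.** Let $A$ be a real square matrix with blocks of sizes $n_1,\dots,n_N$. With $Q\succ0$ block diagonal and $\pi_i$ ranging over $M\times M$ permutation matrices,
$$\inf_Q\|Q^{-1/2}AQ^{1/2}\|=\sup_M\ \max_{\pi_1,\dots,\pi_N}\operatorname{spr}\Big((A\otimes I_M)\operatorname{diag}(I_{n_i}\otimes\pi_i)\Big).$$

*Proof.* Take $n_0=0$ and $B=0$. The matrices on the right represent the maps $Y\mapsto A(gY)$. Since the norm $\|Q^{-1/2}Y\|_F$ is invariant under shuffles, the right side is at most $\nu$.

For $0<\theta'<\theta<\nu$, equation (19) and the Berger–Wang theorem give a product of $t$ such maps with spectral radius above $(\theta')^t$. Arrange $tM$ copies into $t$ groups. Let a single shuffle apply the $l$-th shuffle of the product to group $l$ and then move that group to position $l+1$ modulo $t$. The $t$-th power of the resulting map contains the product as a diagonal block. Its spectral radius therefore exceeds $(\theta')^t$. ∎

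The third consequence is the continuous-time version.

**Corollary 3.** Let $\dot x=f(x)$ be $C^1$, with $f(0)=0$ and Jacobian $A$ at zero. Suppose that $\sum_iV_i(x_i)$ is nonincreasing along solutions near zero, with $V_i$ bounded as in Definition 1. Then for every $\epsilon>0$ there is a block-diagonal $P\succ0$ with $A^{\sf T}P+PA\preceq\epsilon P$.

*Proof.* The time-$t$ map satisfies (6) and has Jacobian $e^{tA}$. By the proof of Theorem 2, there is a block-diagonal $Q_t\succ0$ such that $A_t=Q_t^{-1/2}AQ_t^{1/2}$ and $T=e^{tA_t}$ satisfy $\|T\|\le1+t^2$.

All constants below depend only on $A$. Since $\det T=1+O(t)$, we have $T^*T=I+O(t)$. In a unitary triangular form of $T$, the diagonal entries are $1+O(t)$. The last identity then shows, row by row, that the other entries are $O(t)$. Thus $\|T-I\|=O(t)$, and
$$tA_t=\log T=T-I+O(t^2).$$
It follows that $A_t+A_t^{\sf T}\preceq O(t)I$. Take $P=Q_t^{-1}$ with $t$ small. ∎

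**Remark 2.** For $n_0=0$, the bound $\nu\le1$ and Corollary 3 also hold for Lyapunov functions $\max_iV_i(x_i)$, as produced by small-gain theorems. In the proof, let $\mathcal V$ be the maximum over all units and copies.

## 5. Error Analysis for Learned Certificates

Learned dissipation inequalities hold only up to an additive error [1]. When $\nu>1$, this error cannot be made uniformly small with operators of moderate norm, even if the network is exponentially stable.

**Theorem 3.** Let Assumption 1 hold with $n_0=0$ and $\nu>1$. Suppose that $k$ has derivative $K$ at zero and that $\operatorname{spr}(A+BK)<1$. There are $c,r_0>0$, depending only on the closed loop, with the following property. Let $0<r\le r_0$, and let $V=\sum_iV_i$ satisfy $|V_i(x_i)-V_i(0)|\le\ell|x_i|$ for $|x_i|\le r$. Then
$$\bar\epsilon:=\sup_{|x|\le r}\big[V(F_k(x))-V(x)+|x|^2\big]\ \ge\ \frac{c\,r^2}{\log(2+\ell/r)}.$$
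No positivity of $V$ is assumed.

*Proof.* Use $M$ and $\Phi$ from Section 4.3, whose construction requires only $\nu>1$. Let $c_1\le1/2$ be a small positive constant, and let $0<\delta<c_1r$.

Start in the cone of (20) with $\|Y^0\|_F=\delta$, and repeat the shuffles defining $\Phi$. The norm first reaches $c_1r$ after $O(\log(r/\delta))$ steps. At that time it is $O(c_1r)$, because $|F_k(x)|=O(|x|)$. Now stop shuffling. By local exponential stability, the norm falls below $\delta$ after another $O(\log(r/\delta))$ steps, with a bounded overshoot factor. For $c_1$ and $r_0$ small enough, the whole trajectory $Y^0,\dots,Y^{t_*}$ stays in the ball of radius $r$.

Sum the inequality defining $\bar\epsilon$ over all copies and times. Since shuffles preserve $\mathcal V$ and the Frobenius norm,
$$c_1^2r^2\le\sum_{t<t_*}\|Y^t\|_F^2\le Mt_*\bar\epsilon+\mathcal V(Y^0)-\mathcal V(Y^{t_*})\le Mt_*\bar\epsilon+2\ell\sqrt{NM}\,\delta.$$
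Choose $\delta=c_1^2r/\big(4\sqrt{NM}(2+\ell/r)\big)$. The last term is then at most $c_1^2r^2/2$, and $t_*=O(\log(2+\ell/r))$. ∎

For kernel storage functions under Assumption 2, one can take $\ell=C\max_i\|P_i\|_{\rm HS}$. Hence
$$\max_i\|P_i\|_{\rm HS}\ \ge\ \frac rC\big(e^{cr^2/\bar\epsilon}-2\big),$$
whatever the sample size or learning algorithm. We do not know whether the logarithm in Theorem 3 can be removed in general.

## 6. Examples

### 6.1 A stable network without a certificate

Consider four scalar units $x_i^+=u_i$, $y_i=x_i$, connected so that
$$x_1^+=x_2^+=a(x_3+x_4),\qquad x_3^+=\tfrac a2(x_1+x_2),\qquad x_4^+=\tfrac a2(x_1-x_2),\qquad a>0.$$
The norm $\max\{|x_1|,|x_2|,|x_3|+|x_4|\}$ is multiplied by at most $a$ in each step. The network is therefore stable for $a<1$.

Suppose that $A^{\sf T}PA\preceq\lambda^2P$ with $P=\operatorname{diag}(p_i)\succ0$. Testing the first two coordinate vectors and $(0,0,1,1)$ gives
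$$\tfrac12a^2(p_3+p_4)\le\lambda^2(p_1+p_2),\qquad4a^2(p_1+p_2)\le\lambda^2(p_3+p_4).$$
Hence $\nu\ge2^{1/4}a$. For $2^{-1/4}<a<1$, no kernel yields a certificate, and adding higher-order terms to the units does not change this. The norm above does prove stability using only the local functions $|x_i|$. The obstruction thus lies in the way the storage functions are combined.

### 6.2 Sharpness of the hypotheses

Let $A_a=a\begin{bmatrix}1&1\\-1&-1\end{bmatrix}$ with $a>0$ and scalar blocks, so that $A_a^2=0$. The inequality $A_a^{\sf T}PA_a\preceq\lambda^2P$ is equivalent to
$$a^2(p_1+p_2)(p_1^{-1}+p_2^{-1})\le\lambda^2.$$
Thus $\nu=2a$, and the value is attained only when $p_1=p_2$.

*The boundary case is a real exception.* Let $\omega(x)=(x_1,x_2+x_2^2)$ and
$$F(x)=\omega^{-1}\big(\tanh(A_{1/2}\,\omega(x))\big),$$
with $\tanh$ applied componentwise. Here $\nu=1$, and the separable function $|\omega(x)|^2$ strictly decreases for small $x\neq0$. It gives a certificate when $y_i=x_i$, each unit receives the other's state, and $s_i$ is the increment of $V_i$. A separable quadratic storage would have to be a multiple of $|x|^2$. This fails, because $|F(t,t)|^2=2t^2+4t^3+O(t^4)$.

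*Assumption 3 cannot be dropped.* The plant $x^+=2x+v^3$ has $\nu=2$. The continuous feedback $v=-(2x)^{1/3}$ gives $x^+=0$.

*The storage functions must depend on disjoint states.* Take $a>1/2$ and
$$x^+=A_ax,\qquad w^+=(A_ax)^3,$$
with componentwise powers. Let $U$ be a strict quadratic Lyapunov function for $A_a$. For large $C$, the function
$$U(w^{1/3})+C|x-w^{1/3}|^2$$
is a strict Lyapunov function, since its next value is $U(A_ax)$. It has the form $V_1(x_1,w)+V_2(x_2,w)$. The linearization has no quadratic Lyapunov function of this form, as restriction to $w=0$ shows. So Theorem 1 permits shared variables, whereas the linearization principle does not.

## 7. Conclusion

Outside the boundary case $\nu=1$, one LMI for the linearized network decides whether a local dissipativity certificate exists. With a margin, the criterion is exact and also gives the best certifiable $\mathcal L_2$-gain. Kernel storage functions and supply rates do not improve on it, and neither does nonlinear decentralized feedback for a linear plant.

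Kernels may still enlarge the region on which a certificate holds, or improve the gain bound on a given region. To certify a network with $\nu>1$ under Assumption 3, one has to change the structure of the certificate, for example by merging units, sharing filter states, or nesting sums and maxima.
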